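# Certification of tight inequalities on convex cells: how far oblique cuts improve SDP-based subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth nonnegative function on an $n$-dimensional box. We study how many convex cells are needed to certify $f\ge-\epsilon$ when each cell carries a sum of squares certificate of fixed order in the original variables. For $n\ge7$, the worst-case exponent of $1/\epsilon$ lies between $(n-4)/8$ and $(n-3)/8$. It equals $(n-3)/8$ when, in addition, $n\equiv3\pmod 4$. The lower bound holds for polynomials, at every fixed order, and for arbitrary convex cells. The upper bound uses overlapping polytopes. Without overlaps, a binary tree of hyperplane cuts achieves the exponent $n/8$, which for $n\ge7$ is out of reach of axis-parallel boxes. In both upper bounds, the order depends on an arbitrarily small loss in the exponent.

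## I. INTRODUCTION

#### Certificates obtained by domain subdivision

Let $K=[-1,1]^n$, and let $f$ be of class $C^\infty$ near $K$ and nonnegative on $K$. Given $\epsilon>0$, we look for a short certificate of
$$\forall x\in K,\qquad f(x)+\epsilon\ge0. \tag{I.1}$$
The parameter $\epsilon$ measures how tight the inequality is. A common strategy is to cut $K$ into pieces and to solve a semidefinite program (SDP) of fixed order on each.

For a convex set $P$, let $\mathcal T_k(P)$ be the convex cone generated by the polynomials $g^2\ell_1\cdots\ell_j$ of degree at most $2k$. Here $j\ge0$, and the $\ell_i$ are affine and nonnegative on $P$.

**Definition I.1.** A *cell* is a compact convex subset of $K$ with nonempty interior. A cell $P$ is *$(k,\epsilon)$-certified* if some $s\in\mathcal T_k(P)$ satisfies $|f-s|\le\epsilon$ on $P$. We write $N_k(f,\epsilon)$ for the least number of such cells covering $K$.

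For polynomial $f$, the choice $s=f+\epsilon$ includes the certificates of Lasserre's relaxations [3] on polytopes. The tolerance in the definition leaves room for approximating a transcendental $f$.

#### Motivations

Allamigeon, Gaubert, Magron and Werner [1], [2] certify inequalities from the Flyspeck project by combining max-plus approximation, SDP relaxations and subdivision into axis-parallel boxes. They keep the relaxation order low and use subdivision to close the remaining gap. Their aim is concise certificates, and they point to an analogy with cutting plane proofs.

We ask how much could be gained by cutting the domain along arbitrary hyperplanes. Such cuts arise naturally in this setting. The regions on which one term of a max-plus combination of quadratic forms is active are polyhedra when the forms share a Hessian. Simplicial cells also appear in the disjunctive sums of squares of Ahmadi, Dash, Hua and Stellato [4].

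Analyses of the cluster problem [5], [6] estimate the number of boxes from the convergence order of the bounding scheme. Without subdivision, the worst-case relaxation order on the cube is $\Theta(\epsilon^{-1/4})$. This was announced with Lean proofs by Blomenhofer et al. [7]; see Zhao and Gan [8] for the torus. The corresponding dense Gram matrices have about $\epsilon^{-n/4}$ rows. These results do not determine what elongated cells in general position can achieve.

The following family will serve as an illustration.

**Example I.2.** The Choi–Lam form [9]
$$\Phi(u,w)=u_1^2u_2^2+u_1^2u_3^2+u_2^2u_3^2+w^4-4wu_1u_2u_3$$
is nonnegative, and $\Phi(\cdot,1)$ is not a sum of squares. Let $q:\mathbb R^4\to\mathbb R^3$ be the Hopf map
$$q(t)=\tfrac14\big(t_1^2+t_2^2-t_3^2-t_4^2,\ 2t_1t_3-2t_2t_4,\ 2t_1t_4+2t_2t_3\big).$$
For an integer $L\ge3$, define a polynomial in seven variables by
$$f_L(t,y)=\Phi\big(y-q(t),\,t_1^L\big). \tag{I.2}$$
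As $L\to\infty$, these instances will approach the worst possible exponent in dimension seven.

#### Contribution

Put $m'=n-3$ if $n\equiv3\pmod4$, and $m'=n-4$ otherwise.

**Theorem I.3 (Lower bound).** *Let $n\ge5$ and $\eta>0$. There is a nonnegative polynomial $f$ such that, for every fixed $k$ and all sufficiently small $\epsilon$,*
$$N_k(f,\epsilon)\ge\epsilon^{-m'/8+\eta}.$$
*The bound persists if the cover may also use boxes on which some quadratic polynomial $p\ge-\epsilon$ makes $f-p$ nonnegative and convex.*

The last clause includes the Taylor underestimators of [1, Section IV]. A polynomial needs no max-plus approximation. The theorem therefore applies to the method of [1] at fixed order, even if its SDP relaxations are solved on arbitrary polytopes.

**Theorem I.4 (Upper bounds).** *Let $n\ge3$ and $\eta>0$. There is an order $k=k(n,\eta)$ such that the following hold for every smooth $f$ nonnegative on $K$ and all sufficiently small $\epsilon$.*

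1. *$K$ is covered by at most $\epsilon^{-\beta-\eta}$ $(k,\epsilon)$-certified polytopes with at most $4n$ facets each, where*
$$\beta=\max\Big\{\frac{n-2}{10},\frac{n-3}{8}\Big\}.$$
2. *A binary tree of hyperplane cuts divides $K$ into at most $\epsilon^{-n/8-\eta}$ $(k,\epsilon)$-certified cells.*

*In both cases the polynomials $s$ are plain sums of squares.*

**Corollary I.5.** *Define*
$$\alpha_n=\sup_f\ \inf_k\ \limsup_{\epsilon\to0}\frac{\log N_k(f,\epsilon)}{\log(1/\epsilon)},$$
*where $f$ ranges over smooth functions nonnegative on $K$. For $n\ge7$,*
$$\frac{n-4}{8}\le\alpha_n\le\frac{n-3}{8},$$
*and $\alpha_n=(n-3)/8$ for $n=7,11,15,\dots$*

The size of the tree certificate is thus about the square root of the number of rows in the worst-case dense SDP without subdivision. The upper bounds are existence results. They treat transcendental functions by Taylor polynomials rather than parabolas, and we do not estimate their constants.

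Several ingredients are known.

- Rescaling a form that is not a sum of squares is a classical obstruction [10], [11], and [7] also uses the Choi–Lam form.
- Our decomposition of a polytope is a simple version of Macbeath regions [12].
- The local estimates follow ideas of Fefferman and Phong [13] and of Kurdyka and Pawłucki [14].
- Parametrizing, subdividing and taking Taylor polynomials is the method of Yomdin [15] and of Pila and Wilkie [17].
- A square root gain from oblique facets is familiar in the approximation of convex bodies [18].

The main new steps are Lemma III.2, which bounds what one convex cell can certify, and Lemma V.1, which turns a family of certificates on small cubes into one certificate on an elongated cell.

Section II collects the tools, and Section III proves the lower bound. Section IV constructs local certificates, which Section V assembles into covers and trees.

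## II. NOTATION AND PRELIMINARY RESULTS

We write $|\cdot|$ for the Euclidean norm. Distances and the closed cubes $B(x,r)$ refer to the supremum norm. The cone $\Sigma_k$ of sums of squares of degree at most $2k$ is closed. A *rotated box* is an isometric image of an axis-parallel box. Dilates of boxes and ellipsoids are taken about their centers.

Positive constants $c,C$, and quantities called *bounded*, may depend on dimensions, degrees and the fixed data. They never depend on $\epsilon$ or on the cell.

### A. Polynomials on Convex Sets

Equivalence of norms and affine invariance give the following extrapolation property.

**(E)** The supremum of the absolute value of a polynomial of bounded degree grows by a bounded factor when a box or an ellipsoid is dilated by a bounded factor.

By John's theorem, every cell $P$ therefore lies in a rotated box $\widehat P$ of bounded diameter such that $\sup_{\widehat P}|g|\le C\sup_P|g|$ for polynomials $g$ of bounded degree.

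This relates Definition I.1 to exact certificates. Suppose $f$ is a polynomial, $s\in\Sigma_k$, and $|f-s|\le\epsilon$ on $P$. In normalized coordinates $\xi$ on $\widehat P$, the coefficients of $f-s$ are $O(\epsilon)$. Each $1\pm\xi^\alpha$ belongs to the quadratic module of the cube. Hence $f+C\epsilon$ has a Putinar certificate of bounded order on $\widehat P$. For transcendental $f$, the same applies to the Taylor polynomials of Section V-D.

### B. Semialgebraic Sets

A semialgebraic set or map has *bounded complexity* if the number and degrees of its defining polynomials are bounded. Their real coefficients are unrestricted. We use the following facts in their standard versions for families [19].

- First-order definitions, semialgebraic selection and decomposition into $C^p$ pieces preserve bounded complexity.
- The frontier $\overline X\setminus X$ of a nonempty set $X$ has smaller dimension than $X$.
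- A discrete set of bounded complexity has bounded cardinality.

We also need the cellular form of the Yomdin–Gromov lemma.

**Theorem II.1 (Binyamini and Novikov [16]).** *Let $X\subset[-C,C]^n$ and $g:X\to[-C,C]^l$ be semialgebraic of bounded complexity, and fix $p$. Then $X$ is the union of the images of boundedly many semialgebraic $C^p$ maps $\psi$ of bounded complexity, such that:*

- *the domain of $\psi$ is a product of $n$ factors, each equal to $(0,1)$ or $\{0\}$;*
- *$\psi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$-th;*
- *$\psi$ and $g\circ\psi$ have bounded $C^p$ norms.*

These charts are injective, so their domains have dimension at most $\dim X$.

## III. A LOWER BOUND FOR CONVEX CELLS

### A. The Local Obstruction

**Lemma III.1.** *For every $k$ there is $R\ge2$ with the following property. Suppose $|G-\Phi(\cdot,1)|\le1/R$ on $\Omega=[-R,R]^3$. Then $G\notin\mathcal T_k(\Omega)$. Moreover, no quadratic $p\ge-1$ on $\Omega$ makes $G-p$ nonnegative and convex on $\Omega$.*

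*Proof.* Suppose $G\in\mathcal T_k(\Omega)$ is possible for arbitrarily large $R$. A nonzero affine function that is nonnegative on $\Omega$ is positive at $0$. Normalize it to equal $1$ there. It is then $1+O(1/R)$ on the unit cube. Deleting all affine factors from $G$ gives elements of $\Sigma_k$ converging to $\Phi(\cdot,1)$ on the unit cube. This contradicts closedness.

For the second assertion, $G-p\le3$ at the points $\pm Re_i$. Hence $0\le G-p\le3$ on their convex hull. Restrict to the points $(v,v,0)$. Then $v^4+1$ is within $4$ of a quadratic on $[-R/2,R/2]$, which is impossible for large $R$. ∎

### B. A Volume Estimate

Let $m=n-3\ge2$. Choose symmetric $m\times m$ matrices $A_1,A_2,A_3$ such that
$$A_\nu:=\nu_1A_1+\nu_2A_2+\nu_3A_3\quad\text{has rank at least }m'\text{ for all }\nu\ne0 .$$
The Hessians of the components of $q$ in Example I.2 anticommute and have square $I/4$. Block diagonal copies of them work when $4$ divides $m$. Otherwise a generic triple works, because the symmetric matrices of rank at most $m-2$ form a cone of codimension three.

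A symmetric matrix of rank $r$ has an invertible principal submatrix of size $r$. By compactness, every $A_\nu$ with $|\nu|=1$ has a principal submatrix of size at least $m'$ whose inverse is bounded.

Put $q_a(t)=\frac12t^TA_at$, scaled so that $z(t):=(t,q(t))$ lies in $K$ for $t\in[0,1]^m$. Put $u(t,y)=y-q(t)$. The gradient of $\nu\cdot u$ at $z(t)$ is
$$\omega(t,\nu)=(-A_\nu t,\ \nu).$$

**Lemma III.2.** *Fix $\Lambda>0$. Let $0<\delta<1$ and $z_0\in\mathbb R^n$. Let $S_0$ be a rotated box centered at $0$, with orthonormal axes $e_i$ and half-widths $a_i$, and put $b_i=\min(a_i,\sqrt\delta)$. Let $W$ be the set of $t\in[0,1]^m$ such that $z(t)\in z_0+nS_0$ and, for some unit vector $\nu$,*
$$b_i\,|e_i\cdot\omega(t,\nu)|\le\Lambda\delta\qquad(1\le i\le n). \tag{III.1}$$
*Then $\operatorname{vol}W\le C\delta^{m'/2}$.*

*Proof.* Select $\nu(t)$ semialgebraically. Split $W$ according to which principal submatrix $A$ of $A_{\nu(t)}$, of size $d\ge m'$, has bounded inverse. Freeze the variables outside that submatrix. By Fubini's theorem, it suffices to bound the $d$-dimensional volume of each resulting slice by $C\delta^{d/2}$. After removal of a null set, the slice is open and $\nu$ is $C^1$ on it.

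Write $\omega=\omega(t,\nu(t))$, and set
$$X_i=\frac{e_i\cdot(z-z_0)}{b_i},\qquad Y_i=\frac{b_i\,e_i\cdot\omega}{\delta},\qquad \xi_i=\sqrt\delta\,\nabla X_i,\qquad \zeta_i=\sqrt\delta\,\nabla Y_i .$$
Call $i$ *thin* if $a_i\le\sqrt\delta$. All the $Y_i$ are bounded. If $i$ is thin, then $X_i$ is bounded. Otherwise $\xi_i$ is bounded.

Differentiating $\omega\cdot\partial_bz=0$ gives $\partial_a\omega\cdot\partial_bz=-A_{ab}$, whatever the derivatives of $\nu$. Thus
$$\sum_i\xi_i\zeta_i^T=-A. \tag{III.2}$$

Write $\xi_I=\bigwedge_{i\in I}\xi_i$, with $|\xi_\emptyset|=1$. At a given point, choose a set $I$ of thin indices maximizing $|\xi_I|$. Then $|\xi_I|\ge1$. Since $\xi_i$ is bounded when $i$ is not thin, $|\xi_J|\le C|\xi_I|$ for every index set $J$.

Let $v_1,\dots,v_j$, with $j=d-|I|$, be an orthonormal basis of the orthogonal complement of $\{\xi_i:i\in I\}$. By (III.2),
$$Av_1\wedge\dots\wedge Av_j=\pm\sum_{|J|=j}\det(\zeta_i\cdot v_l)_{i\in J,\,l\le j}\ \xi_J .$$
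The left side has norm at least $c$. Hence, for some $J$,
$$|\xi_I\wedge\zeta_J|=|\xi_I|\,\big|\det(\zeta_i\cdot v_l)_{i\in J,\,l\le j}\big|\ge c .$$

At every point, one of the finitely many maps $\big((X_i)_{i\in I},(Y_i)_{i\in J}\big)$, with $I$ thin, therefore has Jacobian at least $c\delta^{-d/2}$ in absolute value. Each such map has bounded range in $\mathbb R^d$. Where its Jacobian is nonzero, its fibers are discrete and so have bounded cardinality. The area formula gives the required bound. ∎

### C. Proof of Theorem I.3

Define $f=f_L$ by (I.2), using the map $q$ of Section III-B. Fix $k$, and take $R$ from Lemma III.1.

*Step 1: reduction to boundedly many facets.* Let $P$ be certified by $s$. By Carathéodory's theorem for cones, $s$ has a representation involving boundedly many affine functions $\ell_j$. Put $P'=\widehat P\cap\bigcap_j\{\ell_j\ge0\}$. This polytope contains $P$ and has boundedly many facets. Moreover,
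$$s\in\mathcal T_k(P'),\qquad |f-s|\le C_1\epsilon\ \text{ on }P',$$
with $C_1\ge1$. For a box handled by a quadratic $p$, put $P'=P$.

Set
$$\delta=(2RC_1\epsilon)^{1/4},\qquad E=\{t\in[0,1]^m:\delta\le t_1^L\le2\delta\}.$$
Then $\operatorname{vol}E\ge c\delta^{1/L}$. We bound the volume of the set of $t\in E$ with $z(t)\in P'$.

*Step 2: decomposition of $P'$.* Describe $P'$ by its facet inequalities $\ell_j\ge0$, with $|\nabla\ell_j|=1$. The functions $t_1,\dots,t_m,q_1,q_2,q_3$ are linearly independent. The nonconstant part of the quadratic $\ell_j\circ z$ thus has norm at least $c$. By Remez's inequality, the set where some $|\ell_j(z(t))|\le\delta^m$ has volume $O(\delta^{m/2})$.

Divide the points of $P'$ where all $\ell_j>\delta^m$ into classes
$$\{x:\mu_j\le\ell_j(x)\le2\mu_j\ \text{for all }j\},$$
with dyadic $\mu_j$. There are $O(\log^C(1/\delta))$ classes.

Fix a class and a point $z_0$ in it. Let $S=\{v:|\nabla\ell_j\cdot v|\le\mu_j\text{ for all }j\}$. Every $z$ in the class satisfies $z\in z_0+S$ and $z+S\subset P'$. John's theorem gives a rotated box $S_0$ centered at $0$ with $S_0\subset S\subset nS_0$.

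*Step 3: certification forces (III.1).* Let $t\in E$, with $z=z(t)$ in this class, and put $w=t_1^L$. Suppose (III.1) fails for every unit $\nu$. The $3\times n$ matrix with columns $b_i\,Du(z)e_i$ then has a right inverse of norm at most $1/(\Lambda\delta)$. So there is a linear map $\Gamma:\mathbb R^3\to\mathbb R^n$ with $Du(z)\Gamma=wI$ and
$$\Gamma v\in\frac{4R}{\Lambda}S_0,\qquad|\Gamma v|\le\frac{4R}{\Lambda}\sqrt\delta\qquad(v\in\Omega).$$
If $\Lambda\ge4R$, then $z+\Gamma\Omega\subset P'$. At the point $z+\Gamma v$, the two arguments of $\Phi$ in (I.2) are
$$w\big(v+O(R^2/\Lambda^2)\big)\qquad\text{and}\qquad w\big(1+O(\delta^{1/2-1/L})\big).$$

Choose $\Lambda$ large and then $\epsilon$ small. By homogeneity, $w^{-4}f(z+\Gamma v)$ is within $1/(2R)$ of $\Phi(v,1)$ on $\Omega$. By the choice of $\delta$, the polynomial $w^{-4}s(z+\Gamma v)$ is within $1/R$ of $\Phi(v,1)$. It belongs to $\mathcal T_k(\Omega)$, contradicting Lemma III.1. For a box handled by $p$, apply the second assertion of that lemma to the restrictions of $w^{-4}f$ and $w^{-4}p$.

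*Step 4: counting.* Lemma III.2 now applies to each class. One cell accounts for volume at most $C\delta^{m'/2}\log^C(1/\delta)$ in $E$. A cover of $K$ therefore has at least
$$c\,\epsilon^{-m'/8+1/(4L)}\big/\log^C(1/\epsilon)$$
cells. Choose $L\ge3$ with $1/(4L)<\eta$. ∎

**Example III.3 (Comparison with axis-parallel boxes).** Let $n\ge4$. Let $V$ be a $3\times n$ Vandermonde matrix with distinct nodes, and take $f(x)=\Phi(Vx,x_n^L)$ and $\delta=(R\epsilon)^{1/4}$. The points $z\in K\cap\ker V$ with $\delta\le z_n^L\le2\delta$ have $(n-3)$-dimensional volume at least $c\delta^{1/L}$.

Suppose such a point lies in a certified axis-parallel box. At most two of its first $n-1$ coordinates are farther than $C\delta$ from both ends of their intervals. Otherwise, varying three of them would contradict Lemma III.1. Any $n-3$ coordinates parametrize $\ker V$, so the box accounts for volume $O(\delta^{n-3})$.

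At least $c\,\epsilon^{-(n-3-1/L)/4}$ boxes are needed. For $n\ge7$ and $L\ge3$, this exponent exceeds the tree exponent $n/8$.

## IV. LOCAL SUMS OF SQUARES

Fix $\theta\in(0,1)$, and put
$$\lambda=\epsilon^\theta,\qquad k_1=\lceil2/\theta\rceil .$$

### A. Certificates on Small Cubes

The first lemma is a polynomial counterpart of the Fefferman–Phong decomposition.

**Lemma IV.1.** *If $\deg T\le3$ and $T+|x|^4\ge0$ on $\mathbb R^j$, then $T+C|x|^4\in\Sigma_2$, where $C$ depends only on $j$.*

*Proof.* By duality and density, it suffices to prove $\mathcal L(T)\ge-C\mathcal L(|x|^4)$ for linear functionals $\mathcal L$ on quartics that are positive on nonzero squares. The hypothesis is invariant under $T\mapsto a^{-4}T(a\,\cdot)$. We may thus assume $\mathcal L(1)=\mathcal L(|x|^4)=1$. All moments of $\mathcal L$ are then bounded.

Take centered orthonormal coordinates $\xi$ in which the covariance of $\mathcal L$ is $\operatorname{diag}(s_i^2)$. Cauchy–Schwarz gives
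$$|\mathcal L(\xi_a\xi_b\xi_c)|\le C\min(s_a,s_b,s_c).$$
By polarization, the third moment tensor is a sum of boundedly many terms $c_vv^{\otimes3}$. Here $v=e_a\pm e_b\pm e_c$ and $|c_v|\le Cs_v$, with $s_v=\min(s_a,s_b,s_c)$.

Choose a constant $\kappa>0$ such that $\sum_v\kappa s_v^2vv^T\preceq\operatorname{diag}(s_i^2)$. Let $\chi_v$ be independent centered two-valued random variables with variance $\kappa s_v^2$ and third moment $c_v$. Their fourth moments equal $\kappa^2s_v^4+c_v^2/(\kappa s_v^2)$, which is bounded.

Add to $\sum_v\chi_vv$ an independent centered Gaussian vector with the missing covariance, and restore the mean. The resulting vector $X$ has the moments of $\mathcal L$ up to degree three. Hence $\mathcal L(T)=\mathbb E\,T(X)\ge-\mathbb E|X|^4\ge-C$. ∎

**Lemma IV.2.** *Let $F$ be a polynomial of bounded degree with $0\le F\le1$ on $[-1,1]^j$. There is $\sigma\in\Sigma_{k_1}$ with $|F-\sigma|\le C\epsilon$ on $B(0,H)$ in each of the following cases:*

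- *(a) $j$ is arbitrary and $H=\epsilon^{1/4}$;*
- *(b) $j=1$ and $H=c\lambda$;*
- *(c) $j=2$ and $H=c\lambda\epsilon^{1/5}$.*

*Proof.* Let $F_i$ be the homogeneous parts of $F$. Their coefficients are bounded.

(a) The polynomial $F_0+\dots+F_3+C|x|^4$ is globally nonnegative. Apply Lemma IV.1.

For the other cases, we use the following observation. Suppose $F$ is a sum of boundedly many squares of bounded holomorphic functions, real at real points, on a polydisc of radius $r$. Their Taylor polynomials of degree $k_1$ then give an error $O(\lambda^{k_1})=O(\epsilon)$ on $B(0,c\lambda r)$.

(b) The Markov–Lukács theorem gives $F=\sigma_0+(1-x^2)\sigma_1$, with sums of squares $\sigma_i$ of bounded degree. They are bounded on $[-1/2,1/2]$, so their coefficients are bounded. Since $\sqrt{1-x^2}$ is holomorphic on the unit disc, the observation applies.

(c) Let $\|F_i\|$ be the maximum of $|F_i|$ on the unit circle. Put
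$$h=\epsilon^{1/5},\qquad a=\min\Big(1,\ \max_{i\le3}\|F_i\|^{1/(4-i)}\Big).$$

*Case $a\ge h$.* The polynomial $G=a^{-4}F(a\,\cdot)$ belongs to a fixed compact set of polynomials that are nonnegative on the unit square and have nonzero $3$-jet at $0$. It suffices to decompose $G$ as in the observation on a polydisc of fixed radius. By compactness, we may assume that $G$ is close to a fixed member $G_*$ of this set.

If $G_*(0)>0$, take $\sqrt G$. Otherwise the lowest homogeneous part of $G_*$ is quadratic. After a rotation, Weierstrass preparation, with the coefficients of $G$ as parameters, gives
$$G(x,y)=U(x,y)\big((y-b(x))^2+\gamma(x)\big)$$
on a fixed polydisc. The functions are uniformly bounded, $U$ has positive real part, and $\gamma\ge0$ at real points.

If $\gamma\not\equiv0$, its real zeros have even multiplicity and its other zeros come in conjugate pairs. On a slightly smaller disc, write $\gamma=\mathcal B\mathcal B^*\gamma_0$. Here $\mathcal B$ is a finite Blaschke product carrying half of the zeros, $\mathcal B^*(x)=\overline{\mathcal B(\bar x)}$, and $\gamma_0$ has no zeros. The maximum principle gives $|\gamma_0|\le\sup|\gamma|$. With $g=\mathcal B\sqrt{\gamma_0}$,
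$$\gamma=\Big(\frac{g+g^*}{2}\Big)^2+\Big(\frac{g-g^*}{2i}\Big)^2 .$$
Multiplying by $\sqrt U$ inside the squares gives the decomposition of $G$.

*Case $a<h$.* Let $T=F_0+\dots+F_4$. We claim that $T+Ch|x|^4\ge0$ on $\mathbb R^2$. Restrict to a line through $0$, with unit speed parameter $s$, and write $F_i=c_is^i$. Then
$$T(s)+c_5s^5+Cs^6\ge0\quad(s\in\mathbb R). \tag{IV.1}$$
Since $|c_i|\le h^{4-i}$ for $i\le3$,
$$T(s)/s^4=c_4+c_3/s+O(h^2/s^2)\quad(|s|\ge h). \tag{IV.2}$$
Using both signs of $s$, we get
$$|c_3/s+c_5s|\le c_4+C(h^2/s^2+s^2)\quad(s\ge h). \tag{IV.3}$$

Taking $s=\sqrt h$ gives $c_4\ge-Ch$. Choose $C_2$ so that $\kappa:=c_4+C_2h\ge2h$. Then
$$|c_3|\le Ch\sqrt\kappa,\qquad|c_5|\le C\sqrt\kappa .$$
This is immediate if $\kappa>1$. Otherwise it follows from (IV.3) at $s=h/\sqrt\kappa$ and $s=\sqrt\kappa$, whose ratio is at most $1/2$.

For $|s|\ge C_3h/\sqrt\kappa$, with $C_3$ large, (IV.2) gives $T(s)+C_2hs^4\ge0$. For the other $s$, we have $|c_5s|+s^2\le Ch$, so (IV.1) gives $T(s)\ge-Chs^4$. This proves the claim.

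By Hilbert's theorem on ternary quartics, $T+Ch|x|^4\in\Sigma_2$. It differs from $F$ by $O(h^5)$ on $B(0,h)$. ∎

### B. Where the Cubes Must Be Small

From now until Section V-D, $n\ge3$ and $F$ is a polynomial of bounded degree with $0\le F\le1$ on $3K$.

For $x\in2K$, let $r(x)$ be the largest $r\le1$ such that some $\sigma\in\Sigma_{k_1}$ satisfies $|F-\sigma|\le C_0\epsilon$ on $B(x,r)$. Here $C_0$ is a sufficiently large constant. The function $r$ is $1$-Lipschitz and semialgebraic of bounded complexity. By Lemma IV.2(a), $r\ge\epsilon^{1/4}$.

Whenever a sum of squares of bounded degree is bounded on a cube, we write it as $\sum g_i^2$ with boundedly many terms. The $g_i$ then have bounded coefficients in normalized coordinates on that cube.

**Lemma IV.3.** *There are semialgebraic sets $Z_2,Z_3\subset K$ of bounded complexity, with $\dim Z_j\le n-j$, such that for $x\in K$:*
$$\begin{aligned} r(x)\le c\lambda^6&\ \Longrightarrow\ \operatorname{dist}(x,Z_2)\le C\lambda^{-6}r(x),\\ r(x)\le c\lambda^6\epsilon^{1/5}&\ \Longrightarrow\ \operatorname{dist}(x,Z_3)\le C\lambda^{-6}r(x).\end{aligned}$$

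*Proof.* Put $Z_0=K$, $h_0=h_1=1$ and $h_2=\epsilon^{1/5}$. For $j=0,1,2$, we construct a compact set $Z_{j+1}\subset Z_j$ of dimension at most $n-j-1$ such that
$$r(z)\ge c\lambda^2\min\big(h_j,\operatorname{dist}(z,Z_{j+1})\big)\qquad(z\in Z_j). \tag{IV.4}$$

Outside a set of dimension less than $n-j$, the set $Z_j$ is a union of boundedly many graphs of $C^1$ maps $\zeta:U\to\mathbb R^j$. Each $U$ is open in a coordinate subspace of dimension $n-j$. Choosing that subspace by the largest Plücker coordinate of the tangent space ensures $|D\zeta|\le C$.

Put $H=c\lambda h_j$. Apply Lemma IV.2 to the $j$-dimensional slices, and select the certificates semialgebraically. We get polynomials $g_i(w;\cdot)$ with bounded coefficients such that
$$\Big|F(w,\zeta(w)+Hv)-\sum_ig_i(w;v)^2\Big|\le C\epsilon\qquad(w\in U,\ v\in[-1,1]^j).$$
For $j=0$, take $g_1=\sqrt F$.

Choose a closed set $E\supset\partial U$ of bounded complexity and dimension less than $n-j$ with the following property. On each component of $U\setminus E$, the components of $\zeta$ and the coefficients of the $g_i$ are $C^{k_1+2}$, and their partial derivatives up to that order have constant sign. Write $d(w)=\operatorname{dist}(w,E)$.

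For a convex or concave function on a segment, the derivative at the midpoint is bounded by four times the supremum norm divided by the length. Apply this to successive partial derivatives, on coordinate segments of length $d(w)$. For $1\le l\le k_1+1$, the $l$-th derivatives of the coefficients are $O(d^{-l})$. Those of $\zeta$ are $O(d^{1-l})$.

Let $z=(w,\zeta(w))$ with $w\notin E$, and put $s=c\min(H,d(w))$. On $B(z,s)$, the functions
$$G_i(w',y)=g_i\big(w';(y-\zeta(w'))/H\big)$$
satisfy $|F-\sum G_i^2|\le C\epsilon$, and their $l$-th derivatives are $O(s^{-l})$. Taking Taylor polynomials of degree $k_1$ shows that $r(z)\ge\lambda s$.

Let $Z_{j+1}$ be the closure of the union of the discarded set, the frontiers of the graphs, and the parts of the graphs above $E$. Following $\zeta$ along a shortest segment from $w$ to $E$ gives $\operatorname{dist}(z,Z_{j+1})\le Cd(w)$. This proves (IV.4).

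Now start from $z_0=x$. If $r(z_j)<c\lambda^2h_j$, then (IV.4) provides $z_{j+1}\in Z_{j+1}$ within distance $C\lambda^{-2}r(z_j)$ of $z_j$. The Lipschitz property gives $r(z_{j+1})\le C\lambda^{-2}r(z_j)$. Two such steps prove the first implication, and three prove the second. ∎

## V. REFINING THE SUBDIVISION BY OBLIQUE CUTS

### A. A Substitution Lemma

A smooth family of certificates on cubes of radius $h^2$ yields a single certificate on a cell whose length can be of order $h$.

**Lemma V.1.** *Fix $p\ge2$. Let $Q\subset\mathbb R^d$ be an open cube of side $h$ and center $\tau_0$, with $h^p\le\epsilon$. Suppose that $\phi:Q\to\mathbb R^n$ and the coefficients of boundedly many polynomials $g_i(\tau;\cdot)$ of bounded degree have bounded $C^p$ norms, and that*
$$\Big|F(\phi(\tau)+h^2v)-\sum_ig_i(\tau;v)^2\Big|\le C\epsilon\qquad(\tau\in Q,\ v\in K). \tag{V.1}$$
*Suppose that an affine map $x\mapsto\tau(x)$ satisfies, on a set $P$,*
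$$|\tau(x)-\tau_0|\le Ch,\qquad\big|x-\phi(\tau_0)-D\phi(\tau_0)(\tau(x)-\tau_0)\big|\le Ch^2. \tag{V.2}$$
*Then $F$ is within $C\epsilon$ of a sum of squares of bounded degree on $P$.*

*Proof.* Let $\hat\phi$ and $\hat g_i$ be the Taylor polynomials in $\tau$, of degree $p-1$, at $\tau_0$. The polynomial
$$\Delta(\tau,v)=F(\hat\phi(\tau)+h^2v)-\sum_i\hat g_i(\tau;v)^2$$
has bounded degree and is $O(\epsilon)$ on $Q\times K$. By (E), it is $O(\epsilon)$ on every bounded dilate of this box.

By (V.2), the polynomial map $v(x)=h^{-2}\big(x-\hat\phi(\tau(x))\big)$ is bounded on $P$. The conclusion follows from the identity
$$F(x)=\sum_i\hat g_i(\tau(x);v(x))^2+\Delta(\tau(x),v(x)).\qquad∎$$

### B. Overlapping Cells

**Lemma V.2.** *$K$ is covered by $O(\lambda^{-9n}\epsilon^{-\beta})$ rotated boxes, on each of which $F$ is within $C\epsilon$ of a sum of squares of bounded degree.*

*Proof.* Let $h$ be a power of $1/2$ with $\rho:=h^2\le\lambda$. Let $Y\subset2K$ be semialgebraic of bounded complexity, with $\dim Y\le d$ and $r\ge\rho$ on $Y$. We first cover the $\rho$-neighborhood of $Y$ by $O(\rho^{-d/2})$ boxes of the required kind.

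Select certificates on $B(y,\rho)$ semialgebraically in $y\in Y$. Apply Theorem II.1, with $p=k_1$, to the coefficients of their $g_i$. Divide the chart domains into $O(h^{-d})$ cubes $Q$ of side $h$. Each satisfies (V.1), and $h^p\le\epsilon$.

Fix such a cube and its chart $\phi$. Take a singular value decomposition $D\phi(\tau_0)w_i=s_ie_i$. Complete the $e_i$ to an orthonormal basis of $\mathbb R^n$, with $s_i=0$ for the added vectors. Let $P$ be the rotated box with center $\phi(\tau_0)$, axes $e_i$ and half-widths $C(hs_i+h^2)$. It contains the $\rho$-neighborhood of the closure of $\phi(Q)$. The affine map
$$\tau(x)=\tau_0+\sum_{i:\,s_i\ge h}\frac{e_i\cdot(x-\phi(\tau_0))}{s_i}\,w_i$$
satisfies (V.2) on $P$, so Lemma V.1 applies.

We now cover $K$. The points with $r>c\lambda^6$ need only $O(\lambda^{-6n})$ grid cubes. Divide the remaining points into classes
$$X_\rho=\{x:2\rho\le r(x)<8\rho\},$$
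where $\rho>\epsilon^{1/4}/8$ is a power of $1/4$. Put $Z=Z_3$ if $8\rho\le c\lambda^6\epsilon^{1/5}$, and $Z=Z_2$ otherwise. By Lemma IV.3 and the Lipschitz property, every point of $X_\rho$ is within $\rho$ of one of the sets
$$Y_a=(Z+\rho a)\cap\{y\in2K:r(y)\ge\rho\},\qquad a\in\mathbb Z^n,\quad|a|\le C\lambda^{-6}.$$
Apply the first part to each $Y_a$ and sum over $\rho$. The total is at most
$$C\lambda^{-6n}\Big((\lambda^6\epsilon^{1/5})^{-(n-2)/2}+\epsilon^{-(n-3)/8}\log(1/\epsilon)\Big)=O(\lambda^{-9n}\epsilon^{-\beta}).\qquad∎$$

### C. Trees of Hyperplane Cuts

To avoid overlaps, we arrange the charts one coordinate at a time.

**Lemma V.3.** *Let $g$ be a bounded semialgebraic map of bounded complexity on $[-1,1]^n$, with $n\ge0$. There is a rooted tree of depth $n$ and bounded size, whose nodes at depth $j$ are maps $\phi:(0,1)^j\to[-1,1]^j$ of bounded $C^8$ norm, with the following properties.*

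1. *If $j<n$, the children of $\phi$ have the form $(\phi(\tau),\chi_i(\tau,\tau_{j+1}))$, for $i=1,\dots,l$. After extension by continuity,*
$$\chi_1(\tau,0)=-1,\qquad\chi_i(\tau,1)=\chi_{i+1}(\tau,0),\qquad\chi_l(\tau,1)=1.$$
2. *At depth $n$, the maps $g\circ\phi$ have bounded $C^8$ norm.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Apply Theorem II.1 to $g$. Above a point $x'\in[-1,1]^{n-1}$, each chart contributes an open interval, a point, or nothing. These points and the endpoints of these intervals cut $[-1,1]$ into boundedly many consecutive open intervals. Each has the form
$$\{\psi_n(\gamma,s):a<s<b\}$$
for some chart $\psi$, where $\gamma$ is the preimage of $x'$ under $(\psi_1,\dots,\psi_{n-1})$.

Let $g'(x')$ list the number of intervals, their chart indices and their triples $(\gamma,a,b)$, selected semialgebraically and padded with zeros. Apply the induction hypothesis to $g'$. Along each resulting map of depth $n-1$, the integer entries are constant and $\gamma,a,b$ have bounded $C^8$ norm. Take as its children the maps $\psi(\gamma,a+(b-a)\tau_n)$. ∎

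**Lemma V.4.** *A binary tree of hyperplane cuts divides $K$ into $O(\epsilon^{-n/8})$ polytopes, on each of which $F$ is within $C\epsilon$ of a sum of squares of bounded degree.*

*Proof.* Let $h=1/\lceil\epsilon^{-1/8}\rceil$, so that $r\ge h^2$ on $K$. Select certificates on $B(x,h^2)$ semialgebraically in $x$, and apply Lemma V.3 to their coefficients. Put a grid of mesh $h$ on every parameter cube.

By induction on $j$, we divide $[-1,1]^j$ by hyperplane cuts into $O(h^{-j})$ polytopes. Each polytope $P$ comes with a node $\phi$ of depth $j$, the center $\tau_0$ of a grid cube, and an affine map $\tau(x)$ satisfying (V.2). The case $j=0$ is trivial.

Given $P$, list the functions $\chi_i(\cdot,ah)$, for $a=0,\dots,1/h$, through the children in order. Identify the common endpoints of consecutive children. Linearize these functions at $\tau_0$ and compose them with $\tau(x)$. This gives affine functions $\ell_0,\dots,\ell_M$ on $P$, with $M=O(1/h)$, $\ell_0=-1$ and $\ell_M=1$.

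Perform a binary search on the index, maintaining the inequalities $\ell_a\le x_{j+1}\le\ell_b$. This requires no ordering of the $\ell_a$. It divides $P\times[-1,1]$ into $M$ possibly empty pieces, with $\ell_{a-1}\le x_{j+1}\le\ell_a$ on the $a$-th piece.

Attach to this piece the corresponding child and the midpoint $\tau_*$ of the corresponding grid interval. Write the linearization of the child's last component at $(\tau_0,\tau_*)$ as $\ell(\tau)+s(\tau_{j+1}-\tau_*)$. Since second derivatives are bounded and $|\tau(x)-\tau_0|\le Ch$,
$$\ell_{a-1}=\ell(\tau(x))-sh/2+O(h^2),\qquad\ell_a=\ell(\tau(x))+sh/2+O(h^2).$$
Define
$$\tau_{j+1}=\begin{cases}\tau_*+\big(x_{j+1}-\ell(\tau(x))\big)/s&\text{if }|s|\ge h,\\ \tau_*&\text{otherwise.}\end{cases}$$
In both cases (V.2) holds in dimension $j+1$.

At depth $n$, condition (V.1) holds on each grid cube. Apply Lemma V.1 with $p=8$. ∎

### D. Proof of Theorem I.4

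Divide $[-1,1]$ into $O(1/\lambda)$ intervals of length at most $\lambda$, whose threefold dilates lie in $[-1-\epsilon,1+\epsilon]$. To do so, start at each end with an interval of length $\epsilon$, and let the lengths grow geometrically until they are comparable to $\lambda$. Products of these intervals divide $K$ into $O(\lambda^{-n})$ boxes, by a tree of axis-parallel cuts.

On the threefold dilate of each box, $f\ge-C\epsilon$. The Taylor polynomial $T$ of degree $k_1$ at its center satisfies $|f-T|\le C\epsilon$ there. After rescaling the box to $K$, the polynomial $F=(T+C\epsilon)/C'$ satisfies $0\le F\le1$ on $3K$, for suitable constants.

Apply Lemma V.2 or Lemma V.4 in each box. In the first case, intersect the resulting parallelepipeds with that box, which leaves at most $4n$ facets. Discard pieces with empty interior; the remaining closed pieces still cover $K$. We obtain respectively
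$$O(\epsilon^{-\beta-10n\theta})\qquad\text{and}\qquad O(\epsilon^{-n/8-n\theta})$$
cells. On each, $f$ is within $C\epsilon$ of a sum of squares whose degree depends only on $n$ and $\theta$. Replace $\epsilon$ by $\epsilon/C$, and choose $\theta<\min(1,\eta/(10n))$. ∎

Since $\beta=(n-3)/8$ for $n\ge7$, Corollary I.5 follows from Theorems I.3 and I.4. In particular $\alpha_7=1/2$, and the polynomials of Example I.2 have exponent at least $1/2-1/(4L)$.

## VI. CONCLUSION

At fixed relaxation order, hyperplane cuts bring the worst-case exponent of domain subdivision down to $n/8+O(1)$, and no cover by convex cells does better. When overlaps are allowed, the exponent is exactly $(n-3)/8$ in dimensions $7,11,15,\dots$

Some gaps remain. In the other dimensions $n\ge7$, our bounds differ by $1/8$. The same construction cannot close this gap, because three real symmetric $m\times m$ matrices have only invertible nonzero combinations only if $4$ divides $m$ [20]. In the dimension of the Flyspeck inequalities of [1], we obtain $1/4\le\alpha_6\le2/5$. For trees, which need no separate proof that their cells cover the domain, the exponent lies between $m'/8$ and $n/8$ when $n\ge5$.

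The lower bound concerns affine constraints and sums of squares in the original variables. It does not cover branching on quadratic inequalities, denominators, or lifting variables for subexpressions. At fixed order, a substantially smaller exponent requires leaving the model of Definition I.1, for instance in one of these ways.
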